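# HONEST CONFIDENCE REGIONS WITH SEQUENTIAL AND MULTISTAGE REPLICATION

Claude

*Autonomous unpublished manuscript*

Each of $n$ unrestricted normal means with known variance $\sigma^2$ is observed once. Then $m$ replicates may be taken at sites chosen from the data, with randomization allowed. For $n^{1/2}\log^2n\le m\le n$, we find the smallest normalized squared radius that an asymptotically honest $1-\alpha$ confidence ball can have, with probability tending to one, at a given mean vector. It is asymptotic to $\sqrt{2/(\pi e)}\,\sigma^2\log(1/\alpha)\,m^{-1}\log m$. If the replicates must be taken in a fixed number $r\ge2$ of stages, the factor $\sqrt{2/(\pi e)}$ is replaced by twice the $r$-fold iterated logarithm of $m$. An optimal sequential rule stays at a site as long as the unbiased estimate of the squared error there is positive.

*Key words and phrases.* Confidence region, multistage sampling, nonparametric regression, replication, square root boundary, unbiased risk estimate.

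**1. Introduction.** An honest confidence ball for a regression function has to be large even when the function is easy to estimate. Li (1989) proved that its normalized radius cannot be of smaller order than $n^{-1/4}$ at any function, and he reached this order by means of an unbiased risk estimate. His model has exactly one observation at each of $n$ distinct sites. An experimenter who has fitted a curve, however, can often go back and measure again where the fit looks doubtful. We ask how this should be done, how small the ball can then be, and what is lost if one can go back only a few times.

Let

$$y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\mu_i=f(x_i)$ and the errors are independent and normal with mean 0. Their variance is known, and we take it to be 1. After seeing $\mathbf y=(y_1,\dots,y_n)'$, we may take at most $m=m_n$ *replicates*. A replicate at site $i$ is $\mu_i$ plus a new independent standard normal error.

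In an *$r$-stage design* the replicates are taken in $r$ batches. The allocation of each batch among the sites may depend on all earlier observations and on auxiliary random numbers. In a *sequential design*, indicated by $r=\infty$, the number of batches is unrestricted. We assume that $r\ge2$, so that some replicates can guide the choice of others, and that $n^{1/2}\le m\le n$.

Write $\|\cdot\|_n$ for $n^{-1/2}$ times the Euclidean norm. A ball with center $\hat{\boldsymbol\mu}$ and radius $s_n$ is *asymptotically honest* if

$$\liminf_{n\to\infty}\ \inf_{\boldsymbol\mu\in R^n}P_{\boldsymbol\mu}\{\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_n\le s_n\}\ge1-\alpha,\tag{1.2}$$

where $0<\alpha<1$ and the probability includes the randomization. The parameter space and the norm are those of Li. In particular, $f$ is assumed neither smooth nor bounded.

A fixed allocation of the replicates cannot change the rate. It leaves more than half of the sites with at most two replicates each, and Li's argument applies to those sites. The designs just described can do much better. Let $\log_r$ be the $r$-fold iterated logarithm, and put

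$$T=T_n=\begin{cases}\dfrac{m}{2\log m\,\log_r m},&2\le r<\infty,\\[2ex]\sqrt{\dfrac{\pi e}{2}}\ \dfrac{m}{\log m},&r=\infty.\end{cases}\tag{1.3}$$

Section 2 shows that if $T/\sqrt n\to\infty$, then every asymptotically honest ball satisfies $\limsup P\{Ts_n^2\le c\}\le\alpha e^c$, at every sequence of mean vectors. So $Ts_n^2$ cannot stay below a constant smaller than $\log(1/\alpha)$.

Section 3 gives, for each fixed $r\ge2$ and for $r=\infty$, an asymptotically honest ball for which $Ts_n^2\to\log(1/\alpha)$ in probability whenever the squared error of the center is $o_P(1/T)$. When that error is of larger order than $1/T$, the radius is asymptotic to the actual distance from the center to $\boldsymbol\mu$. The center may be any estimator, although for $r=\infty$ it must be computed from $\mathbf y$ plus artificial noise of vanishing variance. With $m=n$ and sequential sampling, the order $n^{-1/4}$ thus becomes $(n^{-1}\log n)^{1/2}$.

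We end the section with the related literature. Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006) determined how far honest balls can adapt to smoothness; see Aronow and Lopatto (2026) for recent work with random sites. In these papers the design is given, and bounds of Li's type limit the range of adaptation.

The closest work on choosing the design concerns the search for rare nonnull populations. Haupt, Castro and Nowak (2011) and Castro (2014) studied sparse means under adaptive sampling. Jamieson, Haas and Recht (2016) allowed both the size and the frequency of the effects to be unknown, and obtained bounds that agree up to logarithmic factors. Dividing a budget among all effect sizes is known as Levin's work investment strategy [see Goldreich (2017)]. Iterated logarithms appear as the price of few rounds in the selection problems of Agarwal, Agarwal, Assadi and Khanna (2017) and Peng and Yang (2026). The latter paper also bounds likelihood ratios round by round, as we shall. Maiti, Xu and Jamieson (2026) estimated a Euclidean norm adaptively, but from general linear measurements instead of single coordinates. None of these works gives the constants in (1.3), which require all effect sizes to be treated together without loss.

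Several of our tools are classical. We use sparse mixture priors [Ingster (1997)], mixtures of likelihood ratios and time inversion [Robbins and Siegmund (1970)], square root boundaries [Breiman (1967), Shepp (1967)] and Poisson confidence limits [Garwood (1936)]. Splitting a normal vector by artificial noise is a device used for confidence balls by Robins and van der Vaart (2006).

**2. Lower bound for the radius.** The following theorem applies to all designs and all choices of center and radius.

THEOREM 2.1. *Let $2\le r\le\infty$ and $n^{1/2}\le m\le n$, and suppose that $T/\sqrt n\to\infty$. If a ball based on an $r$-stage design satisfies* (1.2), *then for every sequence $\boldsymbol\mu_n^*\in R^n$ and every $c>0$,*

$$\limsup_{n\to\infty}P_{\boldsymbol\mu_n^*}\{Ts_n^2\le c\}\le\alpha e^c.\tag{2.1}$$

REMARK 2.1. If $T=O(\sqrt n)$, Li's bound remains in force. Given $c_n\to0$, enlarge $m$ so that $T/\sqrt n\to\infty$ and $c_n^2T/\sqrt n\to0$. Letting $c\downarrow0$ in (2.1) gives $\limsup P_{\boldsymbol\mu_n^*}\{s_n\le c_nn^{-1/4}\}\le\alpha$. Together with Theorem 3.1, this shows that sequential replication improves on the rate $n^{-1/4}$ exactly when $m/(\sqrt n\log n)\to\infty$.

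REMARK 2.2. The proof allows a finite $r\ge2$ to depend on $n$, provided that $\log_rm\to\infty$. When $m=n$, a squared radius of the sequential order $n^{-1}\log n$ therefore requires enough stages to keep $\log_rn$ bounded.

We now prove the theorem. Subtracting $\mu_i^*$ from every observation at site $i$, we may assume that $\boldsymbol\mu_n^*=0$. Let $k_i$ be the final number of observations at site $i$, including $y_i$, and let $S_i$ be their sum. Throughout, $Z$ is a standard normal variable and $\phi$ is its density. The argument has four steps.

1. Fix $c'>c$ and $0<\eta<1/2$, and set
$$\rho^2=c'/T,\qquad a_0=\rho m^{\eta/2},\qquad a_1=(\log n)^{-2},\qquad A=\log(a_1/a_0).$$
Then $n\rho^4\to0$, $n\rho^2\to\infty$, $m\rho^2=O(\log^2m)$ and $A\sim\frac12(1-\eta)\log m$. For $a_0\le a\le a_1$, put $p_a=\rho^2/a^2\le m^{-\eta}$. Under the prior $\pi_a$, let the $\mu_i$ be independent, equal to $a$ and to $-a$ with probability $p_a/2$ each, and 0 otherwise. For any design, the likelihood ratio of $P_{\pi_a}$ to $P_0$ is
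$$\mathrm{LR}_a=\prod_{i=1}^n\{1-p_a+p_aM_a(k_i,S_i)\},\qquad M_a(t,x)=e^{-a^2t/2}\cosh ax.$$
Let $\nu(da)=da/(Aa)$, a probability measure on $[a_0,a_1]$.

2. Show that under $P_0$,
$$-\int\log\mathrm{LR}_a\,\nu(da)\le c'(1-\eta)^{-2}+o_P(1).\tag{2.2}$$

3. Show that, on an event of $P_0$-probability tending to 1, the posterior under $\pi_a$ gives probability $o(1)$ to every ball of squared radius $c/T$, uniformly in $a$ and in the center.

4. Let $\mathcal E$ be the event that $Ts_n^2\le c$, that the event in Step 3 occurs, and that the left side of (2.2) is at most $c''=c'(1-\eta)^{-2}+\eta$. By (1.2) and Jensen's inequality,
$$\begin{aligned}\alpha+o(1)&\ge\int P_{\pi_a}\{\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_n>s_n\}\,\nu(da)\\&\ge(1-o(1))\,E_0\Big[1_{\mathcal E}\int\mathrm{LR}_a\,\nu(da)\Big]\ge(1-o(1))\,e^{-c''}P_0(\mathcal E).\end{aligned}$$
Since $P_0(\mathcal E)=P_0\{Ts_n^2\le c\}-o(1)$, we obtain (2.1) on letting $\eta\downarrow0$ and $c'\downarrow c$.

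Steps 3 and 4 adapt Li's prior-posterior argument. The constants come from Step 2, which rests on an inequality for a single site.

2.1. *A bound for one site.* Consider a site with mean 0 whose first observation is $x$. A *rule* takes a bounded number of replicates there, in at most $r$ stages. Let $\tau$ be the final number of observations and $S$ their sum. Put $K=m^{\eta/4}$.

LEMMA 2.1. *There are numbers $\kappa=\kappa_n$ with*

$$\kappa\le\frac{1+o(1)}{1-\eta}\cdot\frac{T\log m}{2m}$$

*such that, for large $n$, every rule and every $|x|\le\log n$,*

$$E\int_0^{a_1}(M_a(\tau,S)-K)_+\,a^{-3}\,da\le\kappa\,E(\tau-1).\tag{2.3}$$

PROOF FOR $r=\infty$. Let $\psi(\xi)=0$ for $|\xi|\le1$, and let

$$\psi(\xi)=2(\xi^2-1)\int_1^{|\xi|}\frac{e^{(s^2-1)/2}-s}{(s^2-1)^2}\,ds,\qquad|\xi|>1.$$

The integrand is positive and extends smoothly to $s=1$. Hence $\psi\ge0$ and $\psi'$ is locally Lipschitz. Differentiation gives $\psi''-\xi\psi'+2\psi=2$ for $|\xi|>1$. Therefore $U(t,x)=t\psi(x/\sqrt t)$ satisfies

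$$U_t+\tfrac12U_{xx}=1\{x^2>t\}$$

off the curve $x^2=t$. By Itô's formula and Fatou's lemma,

$$E\,U(t+\theta,x+W_\theta)\le U(t,x)+E\theta\tag{2.4}$$

for every $t>0$ and every bounded stopping time $\theta$ of a standard Brownian motion $W$. Also,

$$\psi(\xi)\sim2e^{-1/2}\xi^{-3}e^{\xi^2/2}\qquad(\xi\to\infty).$$

Next let $J_K(\xi)=\int_0^\infty(M_a(1,\xi)-K)_+a^{-3}da$. This even function vanishes when $\xi^2\le2\log K$, because $M_a(1,\xi)\le e^{\xi^2/2}$. For $K\ge2$ and $\xi>0$ the integrand vanishes unless $a>1/\xi$. So Laplace's method gives

$$J_K(\xi)\le\int_{1/\xi}^\infty e^{-a^2/2}\cosh(a\xi)\,a^{-3}da\sim\sqrt{\pi/2}\;\xi^{-3}e^{\xi^2/2}\qquad(\xi\to\infty).$$

It follows that $J_K\le\{\frac12\sqrt{\pi e/2}+o(1)\}\psi$ on the whole line as $K\to\infty$.

Put $t_1=\log^2n$ and $\beta=\exp(a_1^2t_1/2)$, so that $\beta\to1$. For $a\le a_1$ we have $M_a(t,x)\le\beta M_a(t+t_1,x)$. By a change of scale, the integral in (2.3) is at most

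$$\beta\,(\tau+t_1)\,J_{K/\beta}\big(S/\sqrt{\tau+t_1}\big)\le\big\{\tfrac12\sqrt{\pi e/2}+o(1)\big\}\,U(\tau+t_1,S).$$

Regard the partial sums of the replicates as values of $W$, and apply (2.4) with $t=1+t_1$ and $\theta=\tau-1$. Since $U(1+t_1,x)=0$ for $|x|\le\log n$, this gives (2.3).

PROOF FOR $r<\infty$. Put

$$\ell_1=\log_rm,\qquad\ell_{j+1}=e^{\ell_j},\tag{2.5}$$

so that $\ell_r=\log m$ and $\ell_{r+1}=m$. By convexity and symmetry, it suffices to prove (2.3) with $e^{aS-a^2\tau/2}$ in place of $M_a(\tau,S)$. Let $N_j$ be the value of this martingale after stage $j$. Define

$$K_0=e^{1/\log n},\qquad K_j=e^{(1-\eta)\ell_j}\quad(1\le j<r),\qquad K_r=K,$$

and let $\lambda_j=\log(K_j/K_{j-1})$. Since $N_0\le K_0$,

$$E(N_r-K)_+\le\sum_{j=1}^rE[N_j;\ N_{j-1}\le K_{j-1},\ N_j>K_j].$$

Let $n_j$ be the size of stage $j$, which is determined before that stage begins. By exponential tilting, the $j$th term is at most

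$$K_{j-1}\,P\{a\sqrt{n_j}\,Z+a^2n_j/2>\lambda_j\},$$

with $Z$ independent of $n_j$. For $\lambda>0$, the inequality $a\sqrt kZ+a^2k/2>\lambda$ is equivalent to $a^{-1}<\sqrt k(\sqrt{Z^2+2\lambda}+Z)/(2\lambda)$. Hence

$$\int_0^\infty P\{a\sqrt kZ+a^2k/2>\lambda\}\,a^{-3}da=\frac k2\,E\Big(\frac{\sqrt{Z^2+2\lambda}+Z}{2\lambda}\Big)^2=k\,\frac{1+\lambda}{4\lambda^2}.$$

So (2.3) holds with $\kappa=\max_jK_{j-1}(1+\lambda_j)/(4\lambda_j^2)$, provided that the $\lambda_j$ are positive.

Since $r\ge2$, we have $\lambda_1\sim(1-\eta)\ell_1$, and the term $j=1$ is asymptotic to $1/\{4(1-\eta)\ell_1\}$. For $j\ge2$ and large $n$, we have $K_{j-1}=\ell_j^{1-\eta}$ and $\lambda_j\ge\eta\ell_j/5$. These terms are uniformly $O(\ell_2^{-\eta})=o(1/\ell_1)$. Finally, $1/(4\ell_1)=T\log m/(2m)$. □

2.2. *Step* 2. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, the left side of (2.2) is at most

$$\sum_iG(k_i,S_i)+\sum_i\int p_a^2\{M_a(k_i,S_i)\wedge K-1\}^2\,\nu(da),\tag{2.6}$$

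where

$$G(t,x)=\int p_a\{1-M_a(t,x)\wedge K\}\,\nu(da).$$

We first dispose of the second sum. We have

$$p_a^2\,E\{M_a(1,Z)-1\}^2=p_a^2(\cosh a^2-1)\le\rho^4.\tag{2.7}$$

Thus the sites without replicates contribute at most $n\rho^4=o(1)$ in expectation. At the other sites we use

$$(M_a\wedge K-1)^2\le K^2|\log M_a|\le K^2a^2(S_i^2+k_i).$$

There are at most $m$ such sites, and $E_0\sum_i(S_i-y_i)^2\le m$. The sum of $S_i^2+k_i$ over them therefore has expectation at most $2mE_0\max_iy_i^2+4m=O(m\log n)$. Their expected contribution is $O(K^2m^{-\eta}\rho^2m\log n)=o(1)$.

We turn to the first sum in (2.6). The function $G$ is Lipschitz in $x$ with constant $\Gamma=K\rho^2/a_0$, and

$$m\Gamma^2=K^2m^{-\eta}\,m\rho^2\to0.$$

Let $\kappa'=\rho^2\kappa/A$, so that $\limsup\kappa'm\le c'(1-\eta)^{-2}$. Define $V_0=G$ and

$$V_j(t,x)=\max_{k=0,\dots,m}\{E\,V_{j-1}(t+k,x+\sqrt kZ)-\kappa'k\}.$$

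Each $V_j$ is Lipschitz in $x$ with the same constant $\Gamma$.

Let $q=r$ if $r$ is finite, and $q=m$ otherwise, so that the design has at most $q$ stages. Write $k_{ij}$ and $S_{ij}$ for the count and the sum at site $i$ after stage $j$. Under $P_0$,

$$Y_j=\sum_i\{V_{q-j}(k_{ij},S_{ij})-\kappa'(k_{ij}-1)\},\qquad j=0,\dots,q,$$

is a supermartingale. Given the past and the auxiliary random numbers, the new observations are independent. The conditional variance of $Y_j$ is therefore at most $\Gamma^2$ times the size of stage $j$. So the martingale part of $Y_q-Y_0$ has variance at most $m\Gamma^2$, and

$$\sum_iG(k_i,S_i)\le\sum_iV_q(1,y_i)+\kappa'm+o_P(1).\tag{2.8}$$

Now $V_q(1,x)=E\{G(\tau,S)-\kappa'(\tau-1)\}$ for the rule that always takes the smallest maximizing $k$. Write $1-M_a\wedge K=(1-M_a)+(M_a-K)_+$. Applying the martingale property to the first part and Lemma 2.1 to the second, we get

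$$V_q(1,x)\le H(x)=\int p_a\{1-M_a(1,x)\}\,\nu(da),\qquad|x|\le\log n.$$

With probability tending to 1, all $|y_i|\le\log n$. The sum $\sum_iH(y_i)$ has mean 0 and, by (2.7), variance at most $n\rho^4$. So (2.8) gives (2.2).

2.3. *Step* 3. Under the posterior the $\mu_i$ are independent, and $\mu_i=\pm a$ with probabilities

$$\frac{p_a}2\cdot\frac{\exp(\pm aS_i-a^2k_i/2)}{1-p_a+p_aM_a(k_i,S_i)}.$$

If $S_i^2+k_i\le1/a_1$, both probabilities are $(1+o(1))p_a/2$, uniformly in $a$. The posterior variance of $\mu_i$ is then $(1+o(1))\rho^2$. Since

$$E_0\sum_i(S_i^2+k_i)=2E_0\sum_ik_i\le4n,$$

this happens at all but $n\sqrt{a_1}$ sites, on an event of $P_0$-probability tending to 1.

On that event consider any center $\mathbf b$. Moving each $b_i$ to the nearest point of $[-a,a]$ can only reduce $\sum_i(\mu_i-b_i)^2$. After this change, the sum has posterior mean $\Delta\ge(1-o(1))n\rho^2$ and posterior variance at most $4a^2\Delta$. We have $a_1^2/(n\rho^2)\to0$ and $nc/T=(c/c')n\rho^2$. By Chebyshev's inequality, the sum exceeds $nc/T$ with posterior probability $1-o(1)$, uniformly in $a$ and $\mathbf b$. This completes the proof of Theorem 2.1. □

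**3. Designs that attain the bound.** For large $n$, put

$$\delta=(\log m)^{-1/10}\quad\text{if }r=\infty,\qquad\delta=(\log_rm)^{-1/20}\quad\text{if }r<\infty.$$

When $r$ is finite, the center $\hat{\boldsymbol\mu}$ may be any measurable function of $\mathbf y$. When $r=\infty$, we draw an independent standard normal vector $\mathbf z$, and the center may be any measurable function of $\mathbf y+\delta\mathbf z$. Write

$$d_i=\mu_i-\hat\mu_i,\qquad L=\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_n^2=n^{-1}\sum_id_i^2.$$

The replicates are taken in *visits*. A visit is a run of fresh observations at one site, and it ends in a *hit* or a *miss*. A site may be visited more than once. The visits are labeled by the points of an artificial Poisson process on $[0,T']$, where $T'=(1-\delta)T$. We shall arrange that the labels of the hits form a Poisson process whose rate is close to $L$. An upper confidence limit for this rate then serves as the squared radius.

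Specifically, let $R=\lceil1/\delta\rceil$. Let $T^*$ be the $R$th smallest label of a hit, or $T'$ if there are fewer than $R$ hits. Let $D$ be the number of hits with label less than $T^*$. Let $g_j$ be the upper $\alpha$ point of the gamma distribution with shape $j+1$ and scale 1, so that $g_0=\log(1/\alpha)$. We take

$$s_n^2=(1+\delta)\,g_D/T^*.\tag{3.1}$$

If the budget prevents the completion of some visit with label at most $T^*$, we take $s_n=\infty$. It remains to describe the visits.

3.1. *The sequential design.* Put $v=1+\delta^{-2}$ and $e_i=y_i-z_i/\delta-\hat\mu_i$. The vectors $\mathbf y+\delta\mathbf z$ and $\mathbf y-\mathbf z/\delta$ are independent. Given the first of them, the $e_i$ are therefore independent $N(d_i,v)$ variables, and $e_i^2-v$ is unbiased for $d_i^2$. Labels of visits to site $i$ are generated at rate $w_i/n$, where

$$w_i=(e_i^2-v)_+.$$

A visit follows a path $X_t$, starting at time $t_0=1/v$ from $X_{t_0}=e_i/v$. Each replicate advances the time by 1 and changes $X$ by the replicate minus $\hat\mu_i$. Between these times the path is filled in with independent Brownian bridges. The visit ends in a miss at

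$$\tau=\inf\{t\ge t_0:X_t^2\le t\},$$

unless $\tau$ exceeds $h=\delta^5m$, in which case it ends in a hit at time $h$. It uses $\lceil\tau\wedge h-t_0\rceil$ replicates. Visits are made in the order of their labels until $T^*$ is reached or $m$ replicates have been used.

Since $(X_t/t)^2-1/t$ is the unbiased estimate of $d_i^2$ at time $t$, a visit lasts as long as this estimate is positive. The reason for the weights $w_i$ is the following lemma, which holds for errors of every size.

LEMMA 3.1. *Let $X$ be Brownian motion with drift $d$, started from $0$ at time $0$. Let $t_0=1/v$ and $w=(v^2X_{t_0}^2-v)_+$, and define $\tau$ as above. For $t\ge t_0$, put $Q=(X_t/t)^2-1/t$. Then*

$$d^2\le E[w;\tau>t]=EQ_+\le d^2+2\phi(1)/t,\tag{3.2}$$

$$E[w^2;\tau>t]\le EQ_+^2+12v\,EQ_+.\tag{3.3}$$

By (3.2), hits occur at a rate of about $L$. It also shows that misses use at most about $2\phi(1)\log m$ replicates per unit length of the label interval. The number $2\phi(1)=\sqrt{2/(\pi e)}$ is exactly the constant demanded by Theorem 2.1.

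3.2. *The design with $r$ stages.* With $\ell_j$ as in (2.5), put

$$b_j=2\ell_j/(1-\delta^2)^2,\qquad u_1=\delta^{-10}\log m,\qquad u_0=u_1/m.$$

Each visit now also carries a threshold $u\in[u_0,u_1]$. At each site, the pairs (label, threshold) form a Poisson process of intensity $1/n$ on $[0,T']\times[u_0,u_1]$.

In stage $j$, a visit that has passed all earlier stages receives $\lceil b_j/u\rceil$ fresh replicates. It passes if their mean $\bar y$ satisfies $(\bar y-\hat\mu_i)^2>u$. A visit that passes all $r$ stages is a hit. To account for very large errors, we add an independent stream of hits, which use no replicates, at rate

$$n^{-1}\sum_i\{(y_i-\hat\mu_i)^2-u_1\}_+.\tag{3.4}$$

The first stage is allowed $(1-\delta/2)m$ replicates, and each later stage $\delta m/(2r)$. Within a stage, visits are served in the order of their labels until the allowance would be exceeded.

The properties of both designs are collected in the next theorem. Its proof and that of Lemma 3.1 are in the Appendix.

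THEOREM 3.1. *Let $r\ge2$ be a fixed integer or $\infty$, and let $n^{1/2}\le m\le n$. For any center of the kind specified above, the ball with radius* (3.1) *has the following properties.*

(i) *It is asymptotically honest in the sense of* (1.2).

(ii) *For every $\eta>0$ there is a constant $C$ such that*

$$\limsup_{n\to\infty}\ \sup_{\boldsymbol\mu\in R^n}P_{\boldsymbol\mu}\{|s_n^2-L|>\eta L+C/T\}\le\eta.$$

(iii) *If $TL$ tends in probability to a constant $\lambda<\infty$ along a sequence of mean vectors, then $Ts_n^2$ converges in distribution to $g_N$, where $N$ is Poisson with mean $\lambda$. In particular, $Ts_n^2\to\log(1/\alpha)$ in probability when $\lambda=0$.*

To attain the constant of Theorem 2.1 at $\boldsymbol\mu_n^*$, take $\hat{\boldsymbol\mu}=\boldsymbol\mu_n^*$. More usefully, take the least squares fit in a linear model of fixed dimension. Then $L=O_P(1/n)=o_P(1/T)$ throughout the model. The optimal constant is thus attained at every point of the model, and the ball remains honest when the model is false.

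REMARK 3.1. Li's Remark 2.1 explains why a spline estimate with $L=O_P(n^{-4/5})$ cannot be given an honest ball of radius $O_P(n^{-2/5})$. By (ii), it can be given one after $n^{4/5}\log n$ sequential replicates, a vanishing fraction of the original sample.

REMARK 3.2. These are first-order limits. The powers of $\delta$ were chosen to simplify the proof, and $\delta$ tends to zero very slowly. We make no claim about this tuning at moderate sample sizes.

## APPENDIX

PROOF OF LEMMA 3.1. By time inversion, $B_s=sX_{1/s}$ is a Brownian motion without drift started from $d$. Hence $Q(s)=B_s^2-s$ is a martingale with mean $d^2$. We have $Q=Q(1/t)$ and $w=Q(v)_+$. The event $\{\tau>t\}$ says that $Q(s)>0$ for all $s\in[1/t,v]$.

On the event $Q>0$, run this martingale from $s=1/t$, and stop it at its first zero or at $v$, whichever comes first. The stopped value is $w1\{\tau>t\}$. Optional stopping gives the equality in (3.2). Next, $EQ_+=d^2+E(-Q)_+$. By the symmetry and unimodality of the normal density,

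$$0\le E(-Q)_+\le t^{-1}E(1-Z^2)_+=2\phi(1)/t.$$

For (3.3), consider the nonnegative function

$$F(s,x)=x^2+12(v-s)x+2s^2(1-e^{-x/s}),\qquad x\ge0,\quad0<s\le v.$$

The quadratic variation of $Q(s)$ grows at rate $4\{Q(s)+s\}$. So the drift of $F(s,Q(s))$ is

$$F_s+2(x+s)F_{xx}=-12x-2xe^{-x/s}+(8s+4x)(1-e^{-x/s})\le0,$$

where we used $1-e^{-x/s}\le\min(1,x/s)$. The stopped process is therefore a supermartingale. Since $F(v,x)\ge x^2$ and $F(s,x)\le x^2+12vx$, (3.3) follows. □

PROOF OF THEOREM 3.1. Give each visit its own unlimited supply of errors, so that its outcome is defined whether or not the budget allows it to be completed. Given $(\mathbf y,\mathbf z)$, the labels of the hits then form a Poisson process, whose rate we denote by $\Lambda$. We shall show that, uniformly in $\boldsymbol\mu$,

$$\Lambda-L=o_P(\delta)\,(L+1/T),\tag{A.1}$$

$$P\{s_n=\infty\}\to0.\tag{A.2}$$

We first deduce the theorem from these two statements.

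Put $\hat L=g_D/T^*$, and note that $\hat L\ge g_0/T'$. We claim that

$$P\{\hat L<\Lambda\mid\mathbf y,\mathbf z\}\le\alpha.\tag{A.3}$$

This is clear if $\Lambda T'\le g_0$. Otherwise let $j$ be the largest integer below $R$ with $g_j<\Lambda T'$. Extend the process of hits to the half-line, and let $\theta$ be its $(j+1)$st point. Suppose that $\hat L<\Lambda$, so that $D\le j$. If $T^*=T'$, then $\theta\ge T'$. If $T^*<T'$, then $D=j=R-1$ and $\theta=T^*$. In both cases $\Lambda\theta>g_j$, an event of probability $\alpha$. This proves (A.3).

If $L\le g_0/T$, the ball covers $\boldsymbol\mu$. If $L>g_0/T$, then (A.1) gives $(1+\delta)\Lambda\ge L$ outside an event of probability $o(1)$. So (A.3) implies (i).

For (ii), write $D=\Pi(\Lambda T^*-)$, where $\Pi$ is a Poisson process of rate 1. We have $g_j/j\to1$ and $\Pi(x)/x\to1$ almost surely. Hence there are constants $C_1$ and $C_2$ such that, with probability at least $1-\eta$,

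$$\Pi(C_1)\le C_2\qquad\text{and}\qquad|g_{\Pi(x-)}-x|\le\eta x/2\quad\text{for all }x\ge C_1.$$

On this event, if $\Lambda T^*\ge C_1$, then $|\hat L-\Lambda|\le\eta\Lambda/2$. If $\Lambda T^*<C_1$, then $T^*=T'$ as soon as $R>C_2$, and both $\hat L$ and $\Lambda$ are $O(1/T)$. Together with (A.1) and (A.2), this gives (ii).

In (iii), $\Lambda T'\to\lambda$ in probability and $R\to\infty$. So $T^*=T'$ with probability tending to 1, and $D$ has a Poisson limit with mean $\lambda$.

*Verification of* (A.1) *and* (A.2) *for $r=\infty$.* We condition on $\mathbf y+\delta\mathbf z$, so that the $d_i$ are fixed. All bounds below are uniform in the $d_i$. Note that $v=O(\delta^{-2})$ and $T=O(\delta^{10}m)$.

Since $e_i/v$ is $N(d_it_0,t_0)$, a path started from it has, from time $t_0$ on, the law in Lemma 3.1 with $d=d_i$. We have

$$\Lambda=n^{-1}\sum_i\zeta_i,\qquad\zeta_i=w_i\,P\{\tau>h\mid e_i\},$$

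and the $\zeta_i$ are independent. Apply the lemma with $t=h$. It gives $|E\zeta_i-d_i^2|\le1/h$ and

$$\operatorname{Var}\zeta_i\le\operatorname{Var}Q_++12v\,EQ_+\le16v(d_i^2+1/h),$$

because $\operatorname{Var}Q_+\le\operatorname{Var}Q=4d_i^2/h+2/h^2$. Hence

$$|E\Lambda-L|\le1/h,\qquad\operatorname{Var}\Lambda\le16v(L+1/h)/n.$$

As $T/h=O(\delta^5)$ and $vT/n=O(\delta^8)$, (A.1) follows.

The hits up to $T^*$ use at most $R(h+1)=O(\delta^4m)$ replicates. To count those used by misses, put $\chi=\lceil\tau-t_0\rceil1\{\tau\le h\}$. By (3.2), $E[w_i;t<\tau\le h]\le2\phi(1)/t$ for $t_0\le t\le h$. Also $\tau>t_0$ whenever $w_i>0$. Therefore, for large $n$,

$$E[w_i\chi]\le2\phi(1)\Big(v+\int_{t_0}^h\frac{dt}t\Big)\le2\phi(1)(v+\log m).$$

Let $I_i$ be the number of replicates used by all misses at site $i$ with labels in $[0,T']$. The $I_i$ are independent, and for large $n$,

$$\sum_iEI_i\le(1-\delta)\,m\,(1+v/\log m)\le(1-\delta/2)m.\tag{A.4}$$

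Put $\bar w=40v\log n$ and $I_i'=I_i1\{w_i\le\bar w\}$. In the notation of the proof of Lemma 3.1, a miss implies that $|B_s|\le\sqrt v$ for some $s\le v$. It thus implies that

$$\sqrt{w_i}\le|B_v|\le\sqrt v+2\max_{s\le v}|B_s-d_i|.$$

The normal tail bound for this maximum gives $E[w_i;w_i>\bar w,\tau\le h]=O(n^{-4})$. So the expected number of misses at sites with $w_i>\bar w$ tends to 0, and $I_i=I_i'$ for all $i$ with probability tending to 1.

Given $e_i$, the variable $I_i$ is compound Poisson. The expected number of summands is $T'w_i/n$, and each is at most $h+1$. Hence

$$E(I_i')^2\le(h+1)(1+T'\bar w/n)\,EI_i=O(vh)\,EI_i.$$

It follows that $\operatorname{Var}\sum_iI_i'=O(vhm)=O(\delta^3m^2)$. By (A.4) and Chebyshev's inequality, the misses use at most $(1-\delta/4)m$ replicates with probability tending to 1. This proves (A.2).

*Verification of* (A.1) *and* (A.2) *for $r<\infty$.* We condition on $\mathbf y$ and assume that $\max_i|\varepsilon_i|\le2\sqrt{\log n}$, an event of probability tending to 1. Now $\ell_1=\delta^{-20}$ and $Tu_0=\delta^{10}/2$. In stage $j$, the mean of the replicates in a visit has variance at most $u/b_j$.

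Call a visit *idle* if $|d_i|\le\delta^2\sqrt u$. An idle visit passes stage $j$ with probability at most

$$2\exp\{-(1-\delta^2)^2b_j/2\}=2/\ell_{j+1}.\tag{A.5}$$

In particular it is a hit with probability at most $2/m$.

The other visits have $u<\delta^{-4}d_i^2$. If $\big||d_i|-\sqrt u\big|>\delta^2\sqrt u$, each stage decides correctly whether $d_i^2>u$, except with probability at most $2\exp(-\delta^{-16})$. The remaining thresholds fill an interval of length $O(\delta^2)d_i^2$. Writing $P_i(u)$ for the probability of a hit, we conclude that

$$\Big|\int_{u_0}^{u_1}P_i(u)\,du-d_i^2\wedge u_1\Big|\le3u_0+O(\delta^2)\,d_i^2.$$

Since $|\varepsilon_i|=O(\delta^5)\sqrt{u_1}$, the $i$th summand in (3.4) differs from $(d_i^2-u_1)_+$ by $O(\delta^5)d_i^2$. Averaging over the sites gives

$$|\Lambda-L|\le3u_0+O(\delta^2)L,\tag{A.6}$$

which implies (A.1).

The number of replicates requested in the first stage is compound Poisson. Its mean is at most

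$$T'(b_1\log m+u_1)=\{1-\delta+O(\delta^2)\}m.$$

Its variance is at most $(b_1/u_0+1)m=O(\delta^{-10}m^2/\log m)$. This is $o(\delta^2m^2)$, because $\log m\ge e^{\ell_1}$ when $r\ge2$. So the first allowance suffices with probability tending to 1.

Finally consider a stage $j\ge2$. By (A.5), the expected request from idle visits is at most

$$(2T/\ell_j)(b_j\log m+u_1)=O(T\log m)=O(\delta^{20}m).$$

Labels of the other visits occur at rate at most $\delta^{-4}L$. The label $T^*$ is a bounded stopping time for the Poisson process of visits marked with their outcomes, so $\Lambda ET^*\le R$. By (A.6), $L\le2(\Lambda+1/T)$ for large $n$, and thus $L\,ET^*\le2(R+1)$. The expected number of these visits with label at most $T^*$ is therefore $O(\delta^{-5})$. Each requests at most $b_r/u_0+1=O(\delta^{10}m)$ replicates in stage $j$.

Altogether, the visits with labels up to $T^*$ request $O(\delta^5m)$ replicates in expectation in stage $j$, against an allowance of $\delta m/(2r)$. They are served before any others. Markov's inequality now gives (A.2). □
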